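# When is a two-sided linear sequence causal? An entropy threshold for finitely valued innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_t=\sum_{j\in\mathbb Z}a_j\xi_{t-j}$, where the innovations are i.i.d. and finitely valued, the coefficients decay geometrically, and the transfer function has no zero on the unit circle. Such sequences are standard examples of non causal weak dependence. We ask when they nevertheless satisfy the causal $\theta$-condition, which we show to be equivalent to triviality of the past tail. If $\sum_{k\ge1}a_{-k}z^k$ is not rational, the remote past determines the sequence. If it is rational with poles $1/\lambda_i$ and there are no exact overlaps, the sequence is $\theta$-dependent when $H(\xi_0)>\sum_i\log(1/|\lambda_i|)$, and is determined by its remote past otherwise. With overlaps, Garsia entropies decide $\theta$-dependence, except in an equality case involving algebraic poles with a conjugate of modulus one. If infinitely many $a_{-k}$ are nonzero, the $\theta$-coefficients are not summable, and the sequence is neither $\tau$-dependent nor a causal Bernoulli shift.

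**Keywords.** Bernoulli convolutions, Causality, Garsia entropy, Markovian fields, Tail σ-field, Weak dependence.

## 1 Introduction

Weak dependence conditions fall into two families. The causal ones, such as $\theta$, $\tau$ and $\tilde\phi$, compare the law of the future with its conditional law given the whole past (Dedecker & Doukhan (2003), Dedecker & Prieur (2005)). The non causal $\eta$-condition of Doukhan & Louhichi (1999) involves only Lipschitz functions of the past. Gannaz & Wintenberger (2005) use different wavelet thresholds for the two families. Their non causal examples are two-sided linear sequences, in particular the Markovian field

$$X_t=\alpha(X_{t-1}+X_{t+1})+\xi_t,\qquad 0<\alpha<1/2. \tag{1}$$

They take $\alpha=1/4$ with Gaussian innovations and, in Gannaz & Wintenberger (2010), $\alpha=2/5$ with fair coins.

Is this field really non causal? Causal conditions concern the law of a process, whatever formula defines it. With Gaussian innovations, (1) has the law of an ordinary autoregression of order two. For finitely valued innovations, we show that the answer depends on entropy and on arithmetic. With fair coins, the remote past determines the field for $\alpha\le2/5$. The field is $\theta$-dependent for every rational or transcendental $\alpha\in(2/5,1/2)$, but not for $\alpha=1/\sqrt5$.

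Up to a bounded time shift, the past of (1) reveals the past innovations and the sum $\sum_{j\ge0}\lambda^j\xi_j$, where $\lambda\in(0,1)$ solves $\lambda+1/\lambda=1/\alpha$. For fair coins and $\lambda=1/2$ this sum reveals all its digits, as in the example of Andrews (1984). The closest earlier result concerns larger $\lambda$; see also Kempton (2013).

**Theorem 1 (Lindenstrauss, Peres & Schlag (2002)).** *Let the $\xi_j$ be independent fair signs. For almost every $\lambda\in(1/2,1)$ and every $\ell$, the conditional law of $(\xi_r,\dots,\xi_{r+\ell-1})$ given $\sum_{j\ge0}\lambda^j\xi_j$ tends almost surely to the uniform law as $r\to\infty$.*

Tail triviality amounts to this convergence in mean. We obtain it for every $\lambda\in(1/2,1)$ that is not a root of a nonzero polynomial with coefficients $0,\pm1$. This is one case of a criterion for arbitrary finite alphabets and any number of poles.

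The dimension of such random sums was studied by Hochman (2014), Breuillard & Varjú (2019) and Varjú (2019). It is now known without separation assumptions (OpenAI (2026), Kittle & Kogler (2026); see Rapaport (2026) for diagonal systems). Dimension measures how much information the sum holds about its digits. It does not say whether some of that information concerns blocks located arbitrarily far away: at $\lambda=1/2$ the sum is uniform and every digit is known. Our idea is to delete a sparse periodic family of blocks. Above the threshold, the remaining digits still supply all the information that the sum can carry, which leaves none for the deleted blocks. To control the remaining digits we adapt the method of OpenAI (2026).

Section 2 gives the definitions and the two main theorems. Section 3 applies them to the field (1) and to Bernoulli convolutions. The proofs of the theorems are in Section 4.

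## 2 Main results

Throughout, $(\xi_t)_{t\in\mathbb Z}$ is i.i.d. with finite support $A\subset\mathbb R$, $|A|\ge2$, and $X_t=\sum_{j}a_j\xi_{t-j}$ with real coefficients satisfying

$$|a_j|\le C\rho^{|j|}\ \text{ for some }\rho<1,\qquad \sum_ja_jz^j\neq0\ \text{ for }|z|=1. \tag{H}$$

Such a sequence is geometrically $\eta$-dependent. We write $H$ for Shannon entropy, $I$ for mutual information, and $\xi_J=(\xi_j)_{j\in J}$. All σ-fields are completed.

### 2.1 Causal dependence

Put $\mathcal F_t=\sigma(X_s,\ s\le t)$ and $\mathcal T=\bigcap_t\mathcal F_t$. We call $X$ *deterministic* if every $X_t$ is $\mathcal T$-measurable.

**Definition 1.** For $r\le j_1<\dots<j_v$ and $g:\mathbb R^v\to\mathbb R$ that is $1$-Lipschitz for the $\ell^1$ norm, let

$$d(g)=\frac1v\,\big|\mathbb E[g(X_{j_1},\dots,X_{j_v})\mid\mathcal F_0]-\mathbb E g(X_{j_1},\dots,X_{j_v})\big|.$$

With outer suprema over $v$ and the indices, set

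$$\theta(r)=\sup\,\sup_g\|d(g)\|_1,\qquad \tau(r)=\sup\,\big\|\sup_g d(g)\big\|_1,\qquad \tilde\phi(r)=\sup\,\sup_g\|d(g)\|_\infty .$$

The sequence is $\theta$-, $\tau$- or $\tilde\phi$-*dependent* if the corresponding coefficient tends to $0$. It is a *causal Bernoulli shift* if it has the law of $(\Psi(U_t,U_{t-1},\dots))_t$ for some i.i.d. sequence $(U_t)$ and some measurable $\Psi$.

Countably many $g$ suffice in these suprema, so $\theta\le\tau\le\tilde\phi$.

### 2.2 The anticipative polynomial

The real polynomials $\sum_jp_jz^j$ such that $\sum_jp_ja_{-k-j}=0$ for all large $k$ form an ideal. It is nonzero exactly when $\sum_{k\ge1}a_{-k}z^k$ is rational. In this *rational case*, let $R$ be its monic generator. The roots $\lambda_i$ of $R$ are the inverses of the poles, and $0<|\lambda_i|<1$. We have $R=1$ exactly when $a_{-k}=0$ for all large $k$.

A *divisor* will mean a nonconstant monic real divisor $D$ of $R$. Define

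$$h(D)=\lim_{n\to\infty}\frac1nH\Big(\sum_{j=0}^{n-1}\xi_jz^j\bmod D\Big),\qquad \chi(D)=-\log|D(0)|,$$

and $\chi(1)=0$. The limit exists by subadditivity. For $D=z-\lambda$, it is the entropy of Garsia (1963). Note that $\chi(R)=\sum_i\log(1/|\lambda_i|)$, counting multiplicities.

We say that there are *no overlaps* if, for every root $\lambda$ of $R$ and every $n$, the sums $\sum_{j<n}s_j\lambda^j$, $s\in A^n$, are distinct. For a given alphabet, this excludes only countably many $\lambda$.

### 2.3 Main theorems

**Theorem 2.** *Assume (H).*

*(a) $X$ is $\theta$-dependent if and only if $\mathcal T$ is trivial.*

*(b) Outside the rational case, $X$ is deterministic.*

*In the rational case, the following hold.*

*(c) If $h(D)>\chi(D)$ for every divisor $D$, then $X$ is $\theta$-dependent.*

*(d) If $X$ is $\theta$-dependent, then $h(D)\ge\chi(D)$ for every divisor $D$. The inequality is strict whenever no root of $D$ is an algebraic number with a conjugate of modulus one.*

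*(e) If there are no overlaps, then $X$ is $\theta$-dependent when $H(\xi_0)>\chi(R)$, and deterministic when $H(\xi_0)\le\chi(R)$.*

One case is left undecided. It requires overlaps, and an equality $h(D)=\chi(D)$ where $D$ has an algebraic root with a conjugate on the unit circle. Otherwise the condition in (c) is necessary and sufficient.

The stronger forms of causality have no such threshold.

**Theorem 3.** *Under (H), the following are equivalent:*

1. *$a_{-k}=0$ for all large $k$;*
2. *$X$ is a causal Bernoulli shift;*
3. *$X$ is $\tilde\phi$-dependent;*
4. *$X$ is $\tau$-dependent;*
5. *$\sum_r\theta(r)<\infty$.*

*When they fail, there is $c>0$ such that $\theta(r)\ge c/(r\log r)$ for all $r\ge2$.*

We obtain no upper bound on the rate at which $\theta(r)$ tends to zero in Theorem 2.

## 3 Applications

### 3.1 Markovian fields on the line

The stationary solution of (1) has coefficients $a_j=\lambda^{|j|}/\sqrt{1-4\alpha^2}$. So (H) holds and $R=z-\lambda$. Below, the integers $\ge2$ count as Pisot numbers.

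**Proposition 1.** *Consider the field (1).*

1. *Suppose that $|A|=2$ and that $1/\alpha$ is not an algebraic integer. The field is $\theta$-dependent if $H(\xi_0)>\log(1/\lambda)$, and deterministic otherwise.*
2. *With fair coins, it is deterministic for $\alpha\le2/5$, and $\theta$-dependent for every rational or transcendental $\alpha\in(2/5,1/2)$.*
3. *If $A\subset\mathbb Q$ and $1/\lambda$ is a Pisot number, it is not $\theta$-dependent. This applies to $\alpha=1/4$, $2/5$ and $1/\sqrt5$.*

*Proof.* When $|A|=2$, an overlap makes $\lambda$ a root of a nonzero polynomial with coefficients $0,\pm1$. Then $\lambda>1/2$, and $\lambda$ is an algebraic unit, so $1/\alpha=\lambda+1/\lambda$ is an algebraic integer. Since $\alpha=2/5$ corresponds to $\lambda=1/2$, Theorem 2(e) gives the first two items.

For the third, rescale so that $A\subset\mathbb Z$. The values of $\lambda^{-n}\sum_{j<n}\xi_j\lambda^j$ are algebraic integers whose other conjugates are bounded. Taking norms shows that distinct values are uniformly separated, which is Garsia's argument. There are therefore $O(\lambda^{-n})$ values, so $h(R)\le\chi(R)$, and Theorem 2(d) applies. $\square$

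**Examples.** Let $\alpha=2/5$, with innovations uniform on three points $\{0,1,y\}$. The field is $\theta$-dependent if and only if $y$ is irrational, since an irrational $y$ gives no overlaps.

For $\alpha=1/4$ we have $\chi(R)=\log(2+\sqrt3)$, which lies between $\log3$ and $\log4$. The field is never $\theta$-dependent when $|A|\le3$. It is $\theta$-dependent when the innovations are uniform on four numbers linearly independent over $\mathbb Q(\sqrt3)$.

### 3.2 Bernoulli convolutions

**Proposition 2.** *If $0<\lambda<1$ and $h(z-\lambda)>\log(1/\lambda)$, then for every $\ell$,*

$$I\Big(\xi_{[r,r+\ell)}\,;\ \sum_{j\ge0}\lambda^j\xi_j\Big)\longrightarrow0\qquad(r\to\infty).$$

*For fair signs, this covers every $\lambda\in(1/2,1)$ that is not a root of a nonzero polynomial with coefficients $0,\pm1$.*

*Proof.* Apply Theorem 2(a) and (c) to the field (1), and use (3) below. $\square$

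By Pinsker's inequality, the convergence in Theorem 1 holds in mean for all these parameters. We do not claim almost sure convergence.

### 3.3 Two further consequences

Take fair coins and $\alpha=6/13$, so that $\lambda=2/3$. The field is $\theta$-dependent. Applying the same filter a second time gives $R=(z-2/3)^2$ and $\chi(R)=\log(9/4)>\log2$. The resulting sequence is deterministic.

Wiener conjectured that every stationary sequence with trivial past tail is a causal Bernoulli shift, and Rosenblatt (2009) showed this to be false. By Theorems 2 and 3, every $\theta$-dependent field in Section 3.1 is a linear counterexample.

## 4 Proof of the theorems

Positive constants $c$ and $C$ may change from line to line.

### 4.1 Reduction to a state variable, and Theorem 2(b)

By Wiener's lemma, $\xi_t=\sum_jb_jX_{t-j}$ with $b\in\ell^1$. Since $X$ is bounded, a finite truncation of this series is within a third of the smallest gap of $A$ from $\xi_t$. Rounding gives an integer $m$, which we may enlarge, and a Lipschitz function $\Gamma$ such that

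$$\xi_t=\Gamma(X_{t-m},\dots,X_{t+m}).$$

For $k\ge m$, the variable $X_{t-k}$ is a function of $(\xi_s)_{s<t}$ plus $\sum_{j\ge0}a_{-k-j}\xi_{t+j}$. Let $\mathcal G_t$ be generated by $(\xi_s)_{s<t}$ and these sums, $k\ge m$. Then

$$\mathcal F_{t-m}\subset\mathcal G_t\subset\mathcal F_{t+m}. \tag{2}$$

Douglas, Shapiro & Shields (1970, Theorem 2.2.4) prove the following: if a function is holomorphic in a disc $|z|<r_0$ with $r_0>1$ and is not rational, its backward shifts span a dense subspace of the Hardy space $H^2$. Outside the rational case, the sequences $(a_{-k-j})_{j\ge0}$, $k\ge m$, therefore span a dense subspace of $\ell^2$. Each $\xi_{t+j}-\mathbb E\xi_0$, $j\ge0$, is then an $L^2$ limit of $\mathcal G_t$-measurable variables. As $t$ is arbitrary, this proves (b).

In the rational case, take $m$ so large that the recurrence defined by $R$ holds for $k\ge m$. Let $E_R=\mathbb R[z]/(R)$, and let $\Lambda$ be multiplication by $z$. The maps $z^j\mapsto a_{-k-j}$, $k\ge m$, define linear forms on $E_R$. They separate points, by the definition of $R$. Hence

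$$\mathcal G_t=\sigma\big((\xi_s)_{s<t},W_t\big),\qquad W_t=\sum_{j\ge0}\xi_{t+j}z^j=\xi_t+\Lambda W_{t+1}\in E_R .$$

The $\mathcal G_t$ increase with $t$, and their intersection is $\mathcal T$. For finite $J\subset[t,\infty)$, independence gives $I(\xi_J;\mathcal G_t)=I(\xi_J;W_t)$. Thus

$$I_\ell(r):=I(\xi_{[r,r+\ell)};W_0)=I(\xi_{[0,\ell)};\mathcal G_{-r})$$

decreases to $I(\xi_{[0,\ell)};\mathcal T)$. Since $\mathcal T$ is shift invariant,

$$\mathcal T\text{ is trivial}\iff I_\ell(r)\to0\ \text{ for every }\ell. \tag{3}$$

### 4.2 Proof of Theorem 2(a)

If $\theta(r)\to0$, every Lipschitz function of finitely many $X_t$ has constant conditional expectation given $\mathcal T$. So $\mathcal T$ is trivial.

Conversely, assume that $\mathcal T$ is trivial. By (b), we are in the rational case. We first show, by induction on $q$, that

$$\kappa_q(r):=\sup\{I(\xi_J;W_0):\ J\subset[r,\infty),\ |J|\le q\}\longrightarrow0 .$$

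The case $q=1$ follows from (3). Fix an integer $b\ge1$. If consecutive points of $J$ are at most $b$ apart, then $I(\xi_J;W_0)\le I_{qb}(r)$. Otherwise $J$ splits into nonempty sets $J_1\subset[r,t)$ and $J_2\subset[t+b,\infty)$, and the chain rule gives

$$I(\xi_J;W_0)\le I(\xi_{J_1};W_0)+I(\xi_{J_2};\mathcal G_t)\le\kappa_{q-1}(r)+\kappa_{q-1}(b).$$

Letting $r\to\infty$ and then $b\to\infty$ completes the induction.

Now take $g$ as in Definition 1. Changing $\xi_s$ changes $g(X_{j_1},\dots,X_{j_v})$ by at most $c_s=C\sum_i|a_{j_i-s}|$. We have $\sup_sc_s\le C$ and $\sum_sc_s\le Cv$. The Efron–Stein inequality gives $\|d(g)\|_1\le Cv^{-1/2}$.

For $v\le v_0$, truncate the series defining $X$ at $|j|\le b$. This changes $g/v$ by at most $C\rho^b$. The truncated variable has oscillation at most $C$ and depends on at most $v_0(2b+1)$ innovations, all with index at least $r-b$. By (2) and Pinsker's inequality,

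$$\theta(r)\le C\Big(v_0^{-1/2}+\rho^b+\kappa_{v_0(2b+1)}(r-b-m)^{1/2}\Big).$$

Hence $\theta(r)\to0$. $\square$

### 4.3 Information and periods

Deleting blocks requires a more general setting. A *system* consists of a finite-dimensional real space $E\ne0$, an invertible linear map $\Lambda$ of spectral radius less than one, and a finitely valued i.i.d. sequence $(\zeta_j)$ in $E$. Fix a Euclidean norm with $\|\Lambda\|<1$, and put

$$S_n=\sum_{j=0}^{n-1}\Lambda^j\zeta_j,\qquad W=\sum_{j\ge0}\Lambda^j\zeta_j,\qquad Z_n=\sum_{j=1}^n\Lambda^{-j}\zeta_{-j},$$

$$h=\lim_n H(S_n)/n,\qquad \chi=-\log|\det\Lambda|,\qquad \iota=I(\zeta_0;W).$$

The number $\iota$ is the projection entropy of Feng & Hu (2009). The *quotients* are the systems induced on $E/V$, where $V\ne E$ is an invariant subspace, possibly $0$. For $E_R$ with $\zeta_j=\xi_j$, they are the spaces $E_D=\mathbb R[z]/(D)$, with invariants $h(D)$, $\chi(D)$ and $\iota(D)$.

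Let $\mu_n$ be the law of $Z_n$, which is also that of $\Lambda^{-n}S_n$. Call $x\in E$ a *period* if

$$\|\mu_n*f*(\delta_x-\delta_0)\|_1\to0\qquad\text{for every }f\in L^1(E).$$

The periods form a closed subgroup $G$. We have $\Lambda^{-1}G\subset G$, because $Z_{n+1}$ is distributed as $\Lambda^{-1}Z_n$ plus an independent term. The system is *spreading* if $G=E$.

**Lemma 1.** *(i) We have $I(\zeta_{[0,n)};W)=I(Z_n;Z_n+W)=n\iota$, and $\iota\le\min(h,\chi)$.*

*(ii) If the system is spreading and $Y$ is bounded and independent of $(Z_n)$, then $I(Z_n;Z_n+Y)\ge n\chi-o(n)$. In particular, $\iota=\chi$.*

*Proof.* (i) Given $\zeta_{[0,j)}$, observing $W$ is equivalent to observing $\sum_{i\ge0}\Lambda^i\zeta_{j+i}$. The chain rule therefore gives $I(\zeta_{[0,n)};W)=n\iota$. This equals $I(S_n;W)=I(Z_n;Z_n+W)$ and is at most $H(S_n)$. So $\iota\le h$.

Let $\operatorname{Ent}$ denote differential entropy, and let $N$ be an independent standard Gaussian vector. Since $\|\Lambda\|<1$, we can write $N=N_1+N_2$ with independent Gaussian terms, where $N_1$ has the law of $\Lambda N$. For $\sigma>0$,

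$$\begin{aligned}I(\zeta_0;W+\sigma N)&=\operatorname{Ent}(W+\sigma N)-\operatorname{Ent}(\Lambda W+\sigma N)\\&\le\operatorname{Ent}(W+\sigma N)-\operatorname{Ent}(\Lambda W+\sigma N_1)=\chi .\end{aligned}$$

Letting $\sigma\to0$, lower semicontinuity of mutual information gives $\iota\le\chi$.

(ii) Put $e_n=\operatorname{Ent}(Z_n+N)$. Then

$$e_{n+1}\ge\operatorname{Ent}(\Lambda^{-1}Z_n+N)=\chi+\operatorname{Ent}(Z_n+N_1)=\chi+e_n-I(N_2;Z_n+N).$$

We show that the last term tends to zero. Given $\varepsilon>0$, choose a finitely valued function $Q$ of $N_2$ with $I(N_2;N\mid Q)<\varepsilon$. This is possible because $I(N_2;N)<\infty$. By data processing,

$$I(N_2;Z_n+N)\le I(Q;Z_n+N)+\varepsilon .$$

Given $Q$, the law of $Z_n+N$ is a fixed mixture of translates of the law of $Z_n+N_1$. By spreading and dominated convergence, these finitely many conditional laws merge in total variation. Hence $I(Q;Z_n+N)\to0$.

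It follows that $e_n\ge n\chi-o(n)$. Finally,

$$I(Z_n;Z_n+Y)\ge I(Z_n+N;Z_n+Y)\ge e_n-\operatorname{Ent}(N-Y).$$

Taking $Y=W$ gives $\iota=\chi$. $\square$

### 4.4 Excess entropy forces spreading

Lemma 2 and the first two steps of Lemma 3 adapt the method of OpenAI (2026), based on two-point submeasures, convolution powers and disjoint blocks. We give full proofs, since we need arbitrary linear maps and a conclusion about periods. The third step extracts fair coins in the manner of Mineka (1973).

Let $\mu$ be a finitely supported probability and $K\subset E\setminus\{0\}$ a compact set. Define $p(\mu,K)$ as the largest mass of a measure

$$\sum_iw_i\,\frac{\delta_{x_i}+\delta_{y_i}}2\le\mu,\qquad w_i\ge0,\quad x_i-y_i\in K.$$

Convolving such a sum with a finitely supported positive measure preserves its form. Therefore

$$1-p(\mu*\mu',K)\le(1-p(\mu,K))(1-p(\mu',K)). \tag{4}$$

Let $B$ be the closed unit ball and $b=1/\|\Lambda^{-1}\|$, so that $bB\subset\Lambda B\subset B$. From now on, $K=\{b/2\le|x|\le2\}$. For $k\in\mathbb Z$, put

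$$p_k(\mu)=p(\mu,\Lambda^kK),\qquad H_k(\mu)=-\int\log\mu(x+\Lambda^kB)\,\mu(dx).$$

The sequence $H_k(\mu)$ is nonnegative and nondecreasing, and equals $H(\mu)$ for large $k$.

**Lemma 2.** *With $C$ independent of $\mu$ and $k$,*

$$H_{k+1}(\mu)-H_k(\mu)\le C\sqrt{p_k(\mu)},\qquad \sum_kp_k(\mu)\le CH(\mu).$$

*Proof.* For the first bound, apply $\Lambda^{-k}$ to reduce to $k=0$. Partition $E$ by a grid of cubes of diameter $b/4$. Write $Q\sim Q'$ if $Q-Q'$ meets $B\setminus\Lambda B$; then $Q-Q'\subset K$. This symmetric relation has degree at most some constant $d_0$.

For an atom $x\in Q$ we have $Q\subset x+\Lambda B$. Using $\log(1+t)\le\sqrt t$, we get

$$\log\frac{\mu(x+B)}{\mu(x+\Lambda B)}\le\sum_{Q'\sim Q}\sqrt{\frac{\mu(Q')}{\mu(Q)}} .$$

Let $\Sigma=\sum_{Q\sim Q'}\min(\mu(Q),\mu(Q'))$, summed over ordered pairs. Integration and the Cauchy–Schwarz inequality give

$$H_1(\mu)-H_0(\mu)\le\sum_{Q\sim Q'}\sqrt{\mu(Q)\mu(Q')}\le\sqrt{2d_0\Sigma}.$$

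Give each ordered pair the weight $\min(\mu(Q),\mu(Q'))/d_0$, and draw its two points from $\mu(\cdot\mid Q)$ and $\mu(\cdot\mid Q')$. The resulting mixture of two-point measures is dominated by $\mu$. So $\Sigma\le d_0\,p_0(\mu)$, which proves the first bound.

For the second, choose $s\ge1$ with $\Lambda^sB\subset(b/5)B$. Let $x,y$ be atoms with $x-y\in K$. The sets $x+\Lambda^sB$ and $y+\Lambda^sB$ are disjoint, and both lie in $(x+\Lambda^{-s}B)\cap(y+\Lambda^{-s}B)$. Hence the nonnegative function

$$\psi(x)=\log\frac{\mu(x+\Lambda^{-s}B)}{\mu(x+\Lambda^sB)}$$

satisfies $\psi(x)+\psi(y)\ge\log4$. Integrating and rescaling, we obtain $H_{k+s}(\mu)-H_{k-s}(\mu)\ge p_k(\mu)\log2$. Sum over $k$. $\square$

**Lemma 3.** *If $h>\iota$, then $G$ contains a line.*

*Proof.* Let $\nu_n$ be the law of $S_n$, and put $p_{n,k}=p_k(\nu_n)$.

*Step 1.* We find $c>0$ such that, for every integer $M\ge0$,

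$$\sum_{k\ge n+M}p_{n,k}\ge cn\qquad\text{for all large }n. \tag{5}$$

Fix a grid so fine that differences within a cube lie in $\Lambda^MB$, and let $Q_n$ be the cube containing $Z_n$. Since $W$ is bounded, $Z_n+W$ leaves boundedly many possibilities for $Q_n$. Lemma 1(i) gives

$$H_{n+M}(\nu_n)=H_M(\mu_n)\le H(Q_n)\le n\iota+C_M .$$

As $H(\nu_n)\ge nh$, Lemma 2 yields $\sum_{k\ge n+M}\sqrt{p_{n,k}}\ge2c_1n$ for large $n$, with $c_1>0$ independent of $M$.

The convolution power $\nu_n^{*q}$ has at most $(q+1)^{Cn}$ atoms. Indeed, at each position, only the number of occurrences of each value of $\zeta$ matters. If $p_{n,k}>1/q$, then $p_k(\nu_n^{*q})\ge1-e^{-1}$ by (4). Taking $q=2^i$ in the second bound of Lemma 2 gives

$$\#\{k:\ p_{n,k}>2^{-i}\}\le Cni\qquad(i\ge1).$$

The indices with $p_{n,k}\le2^{-i_0}$ thus contribute at most $Cn\sum_{i\ge i_0}(i+1)2^{-i/2}$ to $\sum_k\sqrt{p_{n,k}}$. For a fixed large $i_0$, this is at most $c_1n$. The other indices satisfy $p_{n,k}\ge2^{-i_0/2}\sqrt{p_{n,k}}$. This proves (5).

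*Step 2.* By (5), some finite set of integers $k\ge n+M$, all congruent modulo $n$, has $\sum p_{n,k}\ge c$. The intervals $(k-n,k]$ are disjoint and lie beyond $M$. The block sum $\sum_{k-n<j\le k}\Lambda^{-j}\zeta_{-j}$ is distributed as $\Lambda^{-k}S_n$, so its law has $p(\cdot,K)=p_{n,k}$.

Repeat this, each time with $M$ beyond all the intervals already used. We obtain disjoint finite intervals of positive integers whose block sums $T_1,T_2,\dots$ satisfy

$$\sum_ip(\operatorname{Law}T_i,K)=\infty .$$

*Step 3.* Realize the $T_i$ independently as $Y_i+\varepsilon_i\Delta_i$. Here $\varepsilon_i$ is uniform on $\{0,1\}$ and independent of $(Y_i,\Delta_i)$, while $\Delta_i\in K\cup\{0\}$ and $\mathbb P(\Delta_i\in K)=p(\operatorname{Law}T_i,K)$. By compactness, some $x\in K$ satisfies $\sum_i\mathbb P(|\Delta_i-x|<\delta)=\infty$ for every $\delta>0$.

Fix $q$ and $\delta$. By the Borel–Cantelli lemma, with probability tending to one as $n\to\infty$, at least $q$ blocks contained in $[1,n]$ have $|\Delta_i-x|<\delta/q$. Condition on everything except the coins of the first $q$ such blocks. Then $Z_n$ is within $\delta$ of a constant plus $x$ times a binomial $(q,1/2)$ variable. The binomial law is within $2q^{-1/2}$ of its unit translate in $\ell^1$. Therefore

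$$\limsup_n\|\mu_n*f*(\delta_x-\delta_0)\|_1\le2\sup_{|y|\le\delta}\|f(\cdot-y)-f\|_1+2q^{-1/2}\|f\|_1 .$$

So $x\in G\cap K$.

Now shift all the intervals to the left by $s$, discarding finitely many. This multiplies the block sums, in law, by $\Lambda^s$. The same argument shows that $G$ meets $\Lambda^sK$ for every $s\ge0$. Thus the closed subgroup $G$ is not discrete, and it contains a line. $\square$

**Lemma 4.** *If $h>\iota$ in every quotient, the system is spreading.*

*Proof.* Let $V$ be the largest subspace contained in $G$. Since $\Lambda^{-1}G\subset G$, we have $\Lambda V=V$. Suppose that $V\neq E$. By Lemma 3, the quotient $E/V$ has a line of periods. To reach a contradiction, it suffices to show that $x\in G$ whenever the class of $x$ is a period of $E/V$.

Fix $f\in L^1(E)$ and put $g_s=\mu_s*f*(\delta_x-\delta_0)$. Let $\bar g_s\in L^1(E/V)$ be its integral along the cosets of $V$. By assumption, $\|\bar g_s\|_1\to0$.

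We have $g_{s+n}=\mu_n'*g_s$, where $\mu'_n$ is the law of $\Lambda^{-s}Z_n$. For $v\in V$, the vector $\Lambda^sv$ is a period, so $\|\mu'_n*g_s*(\delta_v-\delta_0)\|_1\to0$. Hence, for every probability $\omega$ on $V$,

$$\limsup_n\|g_{s+n}\|_1\le\|g_s*\omega\|_1 .$$

Let $\omega$ be uniform on a ball of $V$ whose radius tends to infinity. On almost every coset, the $L^1$ norm of $g_s*\omega$ tends to the modulus of the integral of $g_s$. By dominated convergence, the right side tends to $\|\bar g_s\|_1$. Letting $s\to\infty$ gives $x\in G$. $\square$

### 4.5 Deleting blocks: Theorem 2(c) and (e)

If $R=1$, then $\mathcal T$ is trivial by Kolmogorov's zero-one law. Assume that $R\ne1$.

*Proof of (c).* Fix $\ell$. There are finitely many divisors, so every large prime $L>\ell$ satisfies

$$Lh(D)-\ell H(\xi_0)>L\chi(D)\qquad\text{for all }D. \tag{6}$$

We can also choose $L$ so that distinct roots of $R$ have distinct $L$-th powers. Hermite interpolation of the local inverses of $z\mapsto z^L$ then expresses $\Lambda$ as a polynomial in $\Lambda^L$. The two maps therefore have the same invariant subspaces.

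Delete the blocks $\Xi_i=\xi_{[iL,iL+\ell)}$. What remains is the system on $E_R$ with map $\Lambda^L$ and innovations

$$\zeta'_i=\sum_{j=\ell}^{L-1}\xi_{iL+j}z^j .$$

We mark its objects with primes. Its quotients are the spaces $E_D$. In each of them, $S_{nL}$ is a function of $S'_n$ and $\Xi=(\Xi_0,\dots,\Xi_{n-1})$. By (6) and Lemma 1(i),

$$h'\ge Lh(D)-\ell H(\xi_0)>L\chi(D)=\chi'\ge\iota' .$$

By Lemma 4, the new system is spreading.

Now $W_0$ is the sum of three independent terms: a function of $\Xi$, the variable $S'_n$, and $\Lambda^{nL}W_{nL}$. Lemma 1(ii), with $Y$ distributed as $W_0$, gives

$$I(S'_n;W_0\mid\Xi)=I(Z'_n;Z'_n+Y)\ge nL\chi(R)-o(n).$$

On the other hand, Lemma 1(i) for the original system gives

$$I(\Xi;W_0)+I(S'_n;W_0\mid\Xi)\le I(\xi_{[0,nL)};W_0)\le nL\chi(R).$$

So $I(\Xi;W_0)=o(n)$. The blocks are independent and $I_\ell$ is nonincreasing, whence

$$nI_\ell(nL)\le\sum_{i=0}^{n-1}I(\Xi_i;W_0)\le I(\Xi;W_0)=o(n).$$

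Thus $I_\ell(r)\to0$, and (c) follows from (3) and (a). $\square$

*Proof of (e).* Without overlaps, $h(D)=H(\xi_0)$ for every $D$. Since $\chi(D)\le\chi(R)$, part (c) applies when $H(\xi_0)>\chi(R)$.

Let $H(\xi_0)\le\chi(R)$, and suppose that $\iota(R)<H(\xi_0)$. Then $\iota(D)\le\iota(R)<h(D)$ for every $D$. Lemmas 4 and 1 give $\iota(R)=\chi(R)\ge H(\xi_0)$, a contradiction.

Hence $I(\xi_0;W_0)=H(\xi_0)$, so $\xi_0$ is a function of $W_0$. The same is then true of $W_1=\Lambda^{-1}(W_0-\xi_0)$. All the $\mathcal G_t$ coincide, and $X$ is deterministic. $\square$

### 4.6 Necessity: Theorem 2(d)

Assume that $\mathcal T$ is trivial and fix a divisor $D$. In this subsection, $W_t$, $S_n$ and $Z_n$ are taken in $E_D$.

#### 4.6.1 The weak inequality

Let $\nu$ be the law of $W_0$, and let $\nu_U$ be $\nu$ conditioned on a set $U$ of positive measure. The variable $Z_n+W_0=\Lambda^{-n}W_{-n}$ is $\mathcal G_{-n}$-measurable. Reverse martingale convergence gives, for the total variation norm,

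$$\nu(U)\,\|\mu_n*\nu_U-\mu_n*\nu\|=\mathbb E\big|\mathbb P(W_0\in U\mid Z_n+W_0)-\nu(U)\big|\to0 .$$

Take for $U$ small balls around two points $x,y$ of the support of $\nu$, and convolve with $f\in L^1$. Continuity of translations in $L^1$ shows that $x-y\in G$. In particular, $(s-s')z^j\in G$ for all $s,s'\in A$ and $j\ge0$.

Near the origin, a closed subgroup coincides with its largest subspace. That subspace therefore contains $z^j$ for all large $j$, and these vectors span $E_D$. So the system is spreading, and Lemma 1 gives $\chi(D)=\iota(D)\le h(D)$.

#### 4.6.2 The equality case

Suppose that $h(D)=\chi(D)$ and that no root of $D$ is algebraic with a conjugate of modulus one. We construct a nonconstant tail variable. The argument combines an entropy computation of the type used by Kaimanovich & Vershik (1983) with a homoclinic point as in Lind & Schmidt (1999).

The σ-fields $\mathcal H_n=\sigma(S_n,(\xi_j)_{j\ge n})$ decrease to some $\mathcal H\supset\sigma(W_0)$. For each $q$,

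$$I(\xi_{[0,q)};\mathcal H)=\lim_n\big(H(S_n)-H(S_{n-q})\big)=qh(D)=q\iota(D)=I(\xi_{[0,q)};W_0).$$

Thus $(\xi_j)_{j\ge0}$ has the same conditional law given $\mathcal H$ as given $W_0$. Since $\mathcal H\subset\sigma((\xi_j)_{j\ge0})$, we get

$$\mathcal H=\sigma(W_0). \tag{7}$$

Fix $s_0\in A$. Let $M\subset E_D$ be the additive group generated by the $(s-s_0)z^j$, with $s\in A$ and $j\in\mathbb Z$. Its rational span is a nonzero finitely generated module over the principal ideal domain $\mathbb Q[x^{\pm1}]$, where $x$ acts as $\Lambda$.

By the structure theorem, this module admits a nonzero homomorphism $\varphi$ to some $\mathbb Q[x^{\pm1}]/(F)$, with $F\in\mathbb Z[x]$ primitive and irreducible. If there is a free summand, take $F=x-2$. Otherwise $F(\Lambda)$ is not injective, so $F$ vanishes at a root of $D$. In both cases $F$ has no zero on the unit circle. After multiplying $\varphi$ by an integer, we may assume that $\varphi(M)\subset\mathbb Z[x^{\pm1}]/(F)$. This ring embeds in the rational quotient by Gauss's lemma.

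Some $s_1\in A$ has $\varphi(s_1-s_0)\neq0$; let the integer Laurent polynomial $P$ represent this class. The Laurent coefficients of $P/F$ on the unit circle are real and decay geometrically. Infinitely many are nonzero, because $F$ does not divide $P$. So one of them, say the $k$-th, is not an integer.

For $y\in M$, let $\gamma(y)\in\mathbb R/\mathbb Z$ be the $k$-th Laurent coefficient of $\varphi(y)/F$, modulo one. It does not depend on the integer representative of $\varphi(y)$, and $\gamma$ is additive. The series

$$\Theta=\sum_{j\in\mathbb Z}\gamma\big((\xi_j-s_0)z^j\big)$$

converges geometrically in $\mathbb R/\mathbb Z$. Its terms are independent and the term $j=0$ is not constant. So $\Theta$ is not constant.

By additivity, the sum over $0\le j<n$ is a function of $S_n$. The sum over $j\ge0$ is therefore $\mathcal H$-measurable, hence a function of $W_0$ by (7). The same argument at time $t$ shows that the sum over $j\ge t$ is a function of $W_t$. So $\Theta$ is $\mathcal G_t$-measurable for every $t$, which contradicts the triviality of $\mathcal T$. This completes the proof of Theorem 2. $\square$

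### 4.7 Proof of Theorem 3

Suppose that $a_{-k}=0$ for $k>k_0$. Then $X$ is a causal function of $U_t=\xi_{t+k_0}$. Resampling $(U_t)_{t\le0}$ changes each $X_j$, $j\ge r$, by at most $C\rho^r$. So $\tilde\phi(r)\le C\rho^r$, and all five properties hold.

Outside the rational case, $X$ is deterministic. Then $\theta(r)\ge\mathbb E|X_0-\mathbb EX_0|>0$, and $X$ is not a causal Bernoulli shift, by the zero-one law.

It remains to treat the rational case with $R\neq1$. Here $\iota=I(\xi_0;W_0)>0$, because $\mathbb E[W_0\mid\xi_0]$ is not constant. For any random element $U$ independent of $W_0$,

$$n\iota=I(\xi_{[0,n)};W_0)\le I(\xi_{[0,n)};W_0\mid U)\le\sum_{j=0}^{n-1}H(\xi_j\mid U). \tag{8}$$

#### 4.7.1 Causal Bernoulli shifts

Suppose that $X_t=\Psi(U_t,U_{t-1},\dots)$. We may assume actual equality, since $\xi$ and $W_0$ are functions of $X$. By (2), $W_0$ is independent of $U=(U_s)_{s>m}$. Martingale convergence gives

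$$H(\xi_j\mid U)=H\big(\xi_0\mid (U_s)_{s>m-j}\big)\to0 .$$

This contradicts (8).

#### 4.7.2 The coefficients $\tau$ and $\tilde\phi$

We use the coupling property of $\tau$, a conditional form of the Kantorovich–Rubinstein theorem (Dedecker et al. (2007), Chapter 5). On an enlarged space, it provides a copy $X^*$ of $(X_j)_{m+r\le j<m+r+n}$, independent of $\mathcal F_m$, with $\sum_j\mathbb E|X_j-X^*_j|\le n\tau(r)$.

For $2m+r\le j<n$, put $\xi_j^*=\Gamma(X^*_{j-m},\dots,X^*_{j+m})\in A$. Since $\Gamma$ is Lipschitz, $\sum_j\mathbb P(\xi^*_j\ne\xi_j)\le Cn\tau(r)$. Fano's inequality gives $H(\xi_j\mid X^*)\le C\,\mathbb P(\xi_j^*\neq\xi_j)^{1/2}$. So (8), with $U=X^*$, yields

$$n\iota\le(2m+r)\log|A|+Cn\sqrt{\tau(r)} .$$

Letting $n\to\infty$, we obtain $\tilde\phi(r)\ge\tau(r)\ge c\iota^2$ for every $r$.

#### 4.7.3 The coefficient $\theta$

Write $e(y)=e^{2\pi iy}$. Choose $y_0>0$ such that $|\mathbb Ee(y\xi_0)|<1$ for $0<|y|\le y_0$. Take a linear form $u$ on $E_R$ with $|u(1)|>y_0$, and put $w_j=\max_{0\le i<\deg R}|u(z^{j+i})|$. This is a norm of $u\circ\Lambda^j$. Hence $w_j\to0$, and $w_{j+1}\ge c_0w_j$ for some $c_0>0$.

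For an integer $q\ge1$, the first $j$ with $qw_j\le y_0$ satisfies $qw_j\ge c_0y_0$. So one factor of $\prod_j\mathbb Ee(qu(z^j)\xi_0)$ has modulus bounded away from one, uniformly in $q$. Therefore

$$|\mathbb Ee(qu(W_0))|\le1-c\qquad(q\ge1). \tag{9}$$

By Dirichlet's theorem, there is an integer $1\le q\le n^{2|A|n}$ such that all the numbers $qs\,u(z^{-j})$, with $s\in A$ and $1\le j\le n$, are within $n^{-2}$ of integers. Then $qu(Z_n)$ is within $1/n$ of an integer. So $e(qu(W_0))$ is within $2\pi/n$ of $e(qu(Z_n+W_0))$, which is $\mathcal F_{m-n}$-measurable by (2). It is also within $1/n$ of $\Phi=e(qu(S_v))$, where $v=\lceil Cn\log n\rceil$. By (9),

$$\big\|\mathbb E[\Phi\mid\mathcal F_{m-n}]-\mathbb E\Phi\big\|_1\ge c-O(1/n).$$

The real and imaginary parts of $\Phi$ are functions on $A^v$ bounded by one. They are therefore Lipschitz for the $\ell^1$ norm, with a constant depending only on $A$. Extend them to $\mathbb R^v$ with the same constant and compose with $\Gamma$. This gives $C$-Lipschitz functions of $X_{-m},\dots,X_{v+m-1}$, with $C$ independent of $n$.

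Consequently, $(v+2m)\,\theta(n-2m)\ge c$ for all large $n$. Since $\theta$ is nonincreasing, $\theta(r)\ge c/(r\log r)$ for all $r\ge2$, and $\sum_r\theta(r)=\infty$. $\square$
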